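# The Polynomial Price of Martingale Estimation in Fixed-Budget Best Arm Identification with Two Gaussian Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget best arm identification with two Gaussian arms of unknown variances. The NA-AIPW strategy of Kato (2023) recommends an arm using the augmented inverse probability weighting (AIPW) estimator, whose error is a martingale. We ask what this martingale property costs. Let $T$ be the budget, and let $\rho$ be the gap divided by the sum of the standard deviations. Every AIPW strategy errs more often than the known-variance oracle by a factor of at least $T^{3\rho^2/(4-2\rho^2)-o(1)}$, in the local minimax sense. This power is optimal for all gaps below a fixed constant: a feedback strategy comes arbitrarily close to it without knowing $\rho$. In the same range, the factor for NA-AIPW is asymptotic to a constant times $T^{(1-\sqrt{1-6\rho^2})/4}$. NA-AIPW therefore attains the oracle's exponential rate exactly, yet it is polynomially worse than comparing the sample averages of its own data.

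## 1 Introduction

In fixed-budget best arm identification (BAI), an experimenter draws arms for $T$ rounds and then names the arm that appears to have the largest mean. We consider two arms with rewards $\mathcal N(\mu_a,\sigma_a^2)$, $a\in\{1,2\}$. The model $\mathcal P$ consists of the instances with $\mu_1\ne\mu_2$, $|\mu_a|<C_\mu$ and $\underline\sigma<\sigma_a<\overline\sigma$, where the three bounds are known positive constants. In round $t$ we draw an arm $A_t$ and observe a fresh reward $Y_t$ from it. After round $T$ we recommend an arm $\widehat a_T$, and we err if it is not the best arm $a^\star(P)$.

We use the coordinates
$$
\Delta=\mu_1-\mu_2,\quad \sigma=\sigma_1+\sigma_2,\quad \rho=\frac\Delta\sigma,\quad p=\frac{\sigma_1}\sigma,\quad q=1-p,\quad m=q\mu_1+p\mu_2 ,
$$
so that $\mu_1=m+\rho\sigma_1$ and $\mu_2=m-\rho\sigma_2$. An oracle that knows the variances draws arm 1 in a fraction $p$ of the rounds, which is the Neyman allocation (NA). Up to rounding, it errs with probability $\Phi(-|\rho|\sqrt T)$, where $\Phi$ is the standard normal distribution function. We evaluate a strategy by its *oracle ratio*
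$$
\mathcal R_T(P)=\frac{\mathbb P_P(\widehat a_T\ne a^\star(P))}{\Phi(-|\rho|\sqrt T)} .
$$

**Background.** No consistent strategy improves on the oracle's exponential rate $\rho^2/2$ (Kaufmann et al., 2016). For unknown variances, Kato (2023) combines an estimated Neyman allocation with the AIPW estimator and states the rate $\rho^2/2-o(\Delta^2)$ as $\Delta\to0$. The AIPW estimator is chosen there because it is efficient and its error is a martingale. The same guarantee is conjectured for sample averages (the NA-SA strategy), which have the same limiting distribution.

Such a guarantee allows $\mathcal R_T$ to grow exponentially, so it cannot tell whether the martingale property is free. If the property has a cost, one would also like to know how much of it comes from the plug-in rule and how much is unavoidable.

**Our approach and contribution.** Define
$$
\kappa^*(\rho)=\frac{3\rho^2}{4-2\rho^2},\qquad \kappa(\rho)=\frac{1-\sqrt{1-6\rho^2}}4,
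$$
with $\kappa^*(\rho)=\infty$ for $|\rho|\ge\sqrt2$. For every fixed $\rho$ with $0<|\rho|\le\rho_0$, where $\rho_0$ depends only on the model bounds, we prove the following.

| Strategy | Oracle ratio as $T\to\infty$ |
|---|---|
| NA-SA | bounded |
| Best possible AIPW strategy (local minimax) | polynomial, with power $\kappa^*(\rho)$ |
| NA-AIPW | asymptotic to $c(P)\,T^{\kappa(\rho)}$, with $\kappa(\rho)>\kappa^*(\rho)$ |

The lower bound in the middle row holds for every gap. The proofs reduce the oracle ratio to an exponential moment of the second-order remainder of the AIPW estimator. Minimizing this moment is a risk-sensitive control problem, which we solve explicitly.

**Organization.** Section 2 states the lower bound, Section 3 defines the strategies, and Section 4 states their guarantees. Section 5 contains the proofs. Sections 6 and 7 discuss the results and earlier work.

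**Notation.** The history after round $t$ is $\mathcal F_t$, and $\mathrm{thre}(x;a,b)=\min\{\max\{x,a\},b\}$. We write $\mathbb E[X;G]=\mathbb E[X\mathbf 1_G]$. When conditioning on $\mathcal F_t$, we write $\delta X=X_{t+1}-X_t$.

## 2 Lower Bound of Probability of Misidentification

**Definition 2.1.** An *AIPW strategy* starts with $A_1=1$ and $A_2=2$, and sets $w_t=1/2$ and $\widehat\mu_{a,t}=0$ in these two rounds. For $t\ge3$ it chooses $\mathcal F_{t-1}$-measurable quantities $w_t\in[\underline w,1-\underline w]$ and $\widehat\mu_{a,t}\in[-\overline\mu,\overline\mu]$, and draws arm 1 with probability $w_t$. It recommends arm 1 if and only if $\sum_{t\le T}(\psi_{1,t}-\psi_{2,t})\ge0$, where
$$
\psi_{1,t}=\frac{\mathbf 1[A_t=1](Y_t-\widehat\mu_{1,t})}{w_t}+\widehat\mu_{1,t},\qquad
\psi_{2,t}=\frac{\mathbf 1[A_t=2](Y_t-\widehat\mu_{2,t})}{1-w_t}+\widehat\mu_{2,t}.
$$
The constants $\underline w>0$ and $\overline\mu<\infty$ are arbitrary but independent of $T$. The rules may depend on $T$ and on independent randomization.

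Putting $\xi_t=(\mathbf 1[A_t=1]-w_t)/\sqrt{w_t(1-w_t)}$ and $v_t=(1-w_t)\widehat\mu_{1,t}+w_t\widehat\mu_{2,t}$, we have
$$
\psi_{1,t}-\psi_{2,t}=\frac{\xi_t\,(Y_t-v_t)}{\sqrt{w_t(1-w_t)}}. \tag{1}
$$
By completeness of the Gaussian location family, every function of $(A_t,Y_t)$ that is conditionally unbiased for $\Delta$ has the form (1). Apart from the bounds, the class therefore contains all averages of conditionally unbiased scores.

**Theorem 2.2.** Fix $\sigma>0$ and $\rho>0$. Let $\mathcal N\subset\mathcal P$ consist of the instances with this $\sigma$, with standardized gap $\rho$ or $-\rho$, and with $(m,p)$ in a given closed disc of positive radius. Every AIPW strategy satisfies
$$
\liminf_{T\to\infty}\frac{\log\sup_{P\in\mathcal N}\mathcal R_T(P)}{\log T}\ \ge\ \kappa^*(\rho).
$$

The disc may be arbitrarily small, and the strategy may know $\mathcal N$.

## 3 The NA-AIPW Strategy and Its Feedback Version

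### 3.1 Plug-in Rule

After $t\ge2$ rounds, let $N_{a,t}$ and $\overline Y_{a,t}$ be the number of draws and the sample average of arm $a$. Let $s_{a,t}$ be its empirical standard deviation (with divisor $N_{a,t}$), truncated to $[\underline\sigma,\overline\sigma]$. Put $\widehat p_t=s_{1,t}/(s_{1,t}+s_{2,t})$ and $\underline w=\underline\sigma/(\underline\sigma+\overline\sigma)$. The NA-AIPW strategy of Kato (2023) is
$$
w_{t+1}=\widehat p_t,\qquad \widehat\mu_{a,t+1}=\mathrm{thre}(\overline Y_{a,t};-C_\mu,C_\mu).
$$
The NA-SA strategy samples in the same way and recommends the arm with the larger $\overline Y_{a,T}$.

### 3.2 Feedback on the Allocation Imbalance

Our strategy, FB-AIPW, has parameters $\Gamma\ge0$ and $\eta>0$. It maintains a number $\lambda_t\in[-2\rho_0,2\rho_0]$, where $\rho_0\le1/4$ is the constant of Section 4. Let
$$
X_t=\mathrm{thre}\Big(\frac{N_{1,t}-t\widehat p_t}{\sqrt{t\widehat p_t(1-\widehat p_t)}};-\Gamma,\Gamma\Big),\qquad b_t=\frac1{1-\lambda_t^2/2}.
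$$
The strategy uses
$$
\begin{aligned}
w_{t+1}&=\mathrm{thre}\Big(\widehat p_t-\tfrac12\lambda_t^2b_tX_t\sqrt{\widehat p_t(1-\widehat p_t)/t}\,;\ \underline w,1-\underline w\Big),\\
\widehat\mu_{a,t+1}&=\mathrm{thre}\Big(\overline Y_{a,t}-\lambda_tb_tX_t\sqrt{s_{1,t}s_{2,t}/t}\,;\ -C_\mu,C_\mu\Big).
\end{aligned}
$$
Taking $\Gamma=0$ recovers NA-AIPW.

The motivation is that errors occur when the data resemble a tie. On such data, the corrections approximate the maximum likelihood estimate of $(m,p)$ under the constraint that the standardized gap equals $\lambda_t$.

### 3.3 Learning the Gap on the Error Event

We would like $\lambda_t\approx\rho$, but the empirical gap is near zero on the paths that matter. We instead learn $\rho$ from the drift of the difference between the AIPW and sample average estimates. Let $\iota_1=1$, $\iota_2=-1$, and let $\widehat Z_{t+1}=\iota_a(Y_{t+1}-\overline Y_{a,t})/s_{a,t}$ with $a=A_{t+1}$. Starting from $\lambda_2=0$, set
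$$
\lambda'_{t+1}=\lambda_t-\eta\Big(\frac{b_tX_t\,\xi_{t+1}(\widehat Z_{t+1}+\lambda_t)}{\sqrt t}+\frac{(\kappa^*)'(\lambda_t)}t\Big),\qquad
\lambda_{t+1}=\mathrm{thre}(\lambda'_{t+1};-2\rho_0,2\rho_0).
$$

## 4 Misidentification Probability and Asymptotic Optimality

There is a constant $\rho_0>0$, depending only on $(C_\mu,\underline\sigma,\overline\sigma)$, for which the following statements hold. Write $\mathcal P_0=\{P\in\mathcal P:|\rho|\le\rho_0\}$.

**Theorem 4.1 (NA-AIPW).** For every $P\in\mathcal P_0$ there is $c(P)\in(0,\infty)$ such that NA-AIPW satisfies
$$
\mathbb P_P(\widehat a_T\ne a^\star(P))=(c(P)+o(1))\;T^{\kappa(\rho)}\;\Phi(-|\rho|\sqrt T).
$$

**Theorem 4.2 (FB-AIPW).** For every $\varepsilon>0$ there are $\Gamma$ and $\eta$, depending only on $\varepsilon$ and the model bounds, such that FB-AIPW satisfies $\mathcal R_T(P)=O(T^{\kappa^*(\rho)+\varepsilon})$, uniformly on compact subsets of $\mathcal P_0$.

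Theorems 2.2 and 4.2 determine the price of the martingale property. For $\mathcal N$ as in Theorem 2.2 with $\rho\le\rho_0$,
$$
\inf_{\text{AIPW strategies}}\ \limsup_{T\to\infty}\frac{\log\sup_{P\in\mathcal N}\mathcal R_T(P)}{\log T}=\frac{3\rho^2}{4-2\rho^2}.
$$
Sample averages avoid this price, which confirms the conjecture on NA-SA.

**Proposition 4.3 (NA-SA).** For every $P\in\mathcal P_0$, NA-SA satisfies $\mathcal R_T(P)=O(1)$.

## 5 Proofs

The positive constants $c_0,c_1,C_0$ depend only on $(C_\mu,\underline\sigma,\overline\sigma)$. The constants $c,C$, and those in $O(\cdot)$, may also depend on the strategy, on auxiliary parameters, and on a compact set of instances. None depends on $t$ or $T$. Conditional statements concern $t\ge2$, and the two initial rounds affect only constants.

### 5.1 Change of Measure

Fix $P$. Let $Q$ have the same variances as $P$, with both means equal to $m$. From now on, $\mathbb E$ is expectation under $Q$. Define
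$$
Z_t=\frac{\iota_{A_t}(Y_t-m)}{\sigma_{A_t}},\qquad d_t=\frac{w_t-p}{\sqrt{w_t(1-w_t)}},\qquad e_t=\frac{v_t-m}{\sigma\sqrt{w_t(1-w_t)}} .
$$
Given $\mathcal F_{t-1}$ and $A_t$, the variable $Z_t$ is $\mathcal N(0,1)$ under $Q$ and $\mathcal N(\rho,1)$ under $P$. Evaluating (1) for each arm gives
$$
M_t:=\frac1\sigma\sum_{i\le t}(\psi_{1,i}-\psi_{2,i})=S_t+R_t,\qquad S_t=\sum_{i\le t}Z_i,\quad R_t=-\sum_{i\le t}\xi_i(d_iZ_i+e_i).
$$
The variables $\xi_t,d_t,e_t$ are bounded. The process $(R_t)_{t\ge2}$ is a martingale. Its increments have conditional variance $d_t^2+e_t^2$, and they are conditionally sub-Gaussian with variance proxy at most $d_t^2+e_t^2$ times a constant depending only on $\underline w$.

The likelihood ratio of $P$ to $Q$ is $\exp(\rho S_T-T\rho^2/2)$. Since $M_T$ has no atoms, Mills' ratio gives
$$
\mathcal R_T(P)=(1+o(1))\,|\rho|\sqrt{2\pi T}\ \mathbb E[e^{\rho S_T};\rho M_T<0]. \tag{2}
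$$

Let $H_t\in\mathbb R^5$ collect the sums over $i\le t$ of $\mathbf 1[A_i=1]-w_i$, of $\mathbf 1[A_i=a]Z_i$ and of $\mathbf 1[A_i=a](Z_i^2-1)$, for $a=1,2$. After round 2 its increments are centered and sub-exponential, so Bernstein's inequality gives
$$
Q(|H_t|\ge z)\le C\exp(-c_0\min\{z^2/t,z\}). \tag{3}
$$

### 5.2 Proof of Theorem 2.2

#### Step 1: An exponential moment bounds the oracle ratio from below

A strategy could gamble late in the experiment when $M_t$ has the wrong sign. The next lemma shows that this gains less than any power of $T$.

**Lemma 5.1.** Fix an AIPW strategy and $\varepsilon\in(0,1/2)$. For large $T$ and all $2\le t\le T/2$,
$$
\mathcal R_T(P)\ge c\,T^{-\varepsilon}\,\mathbb E[e^{-\rho R_t};|M_t|\le\sqrt T].
$$

*Proof.* Assume $\rho>0$; otherwise change the signs of $Z_t$ and $e_t$. Let $a=1+2\varepsilon$, and let $j>k_0$ be integers chosen below. Define
$$
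k_t=T-j-t+k_0,\qquad \Psi_t=-\rho R_t-\frac{aM_t^2}{2k_t}.
$$
Condition on $\mathcal F_t$ with $t<T-j$, and drop the index $t+1$ from $k,d,e,\xi,Z$. With $y=aM_t/k$,
$$
\delta\Psi\ge-yZ-(\rho+y)\delta R-\frac{a(\delta M)^2}{2k}-\frac{y^2}{2a}.
$$
Put $W=\xi(dZ+e-dy)$ and $V=\mathbb E[W^2\mid\mathcal F_t]\le C(1+y^2)$. The identity $\mathbb E[e^{-yZ}f(Z)]=e^{y^2/2}\mathbb Ef(Z-y)$ yields
$$
\log\mathbb E[e^{\delta\Psi}\mid\mathcal F_t]\ge\Big(1-\frac1a\Big)\frac{y^2}2+\log\mathbb E\Big[\exp\Big((\rho+y)W-\frac{a(Z-y-W)^2}{2k}\Big)\Bigm|\mathcal F_t\Big].
$$

If $|y|\ge\rho/2$, Jensen's inequality bounds the last term below by $-Cy^2/k$.

If $|y|<\rho/2$, then $V\le C$, and $W/\sqrt V$ is centered and uniformly sub-Gaussian with unit variance (or $W=0$). Hence $\log\mathbb E[e^{(\rho+y)W}\mid\mathcal F_t]\ge cV$. Under the law tilted by $e^{(\rho+y)W}$, the mean of $(Z-y-W)^2$ is at most $1+y^2+C\sqrt V$. Jensen's inequality under that law bounds the last term below by $cV-a(1+y^2+C\sqrt V)/(2k)$.

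For large $k_0$, both cases give $\log\mathbb E[e^{\delta\Psi}\mid\mathcal F_t]\ge-a/(2k)-C/k^2$. Iterating,
$$
\mathbb E[e^{\Psi_{T-j}}\mid\mathcal F_t]\ge cT^{-a/2}e^{\Psi_t}. \tag{4}
$$

For the last $j$ rounds, write $M=M_{T-j}$. We have $\delta M=(1-\xi d)Z-\xi e$ and $1-\xi d\ge\min(p,q)$. Thus $M_T<0$ if all remaining $Z_i$ lie in $[-z-1,-z]$, where $z=C(1+|M|/j)$. Restricting to this event gives
$$
\mathbb E[e^{\rho S_T};M_T<0\mid\mathcal F_{T-j}]\ge\exp(-\rho R_{T-j}-Cj-CM^2/j),
$$
with $C$ independent of $j$. Choose $j$ with $C/j\le a/(2k_0)$, so that the right side is at least $ce^{\Psi_{T-j}}$. Finally, $\Psi_t\ge-\rho R_t-3$ when $T$ is large, $t\le T/2$ and $|M_t|\le\sqrt T$. The claim follows from (2) and (4). ∎

#### Step 2: A tilted prior and its negligible events

Rescale so that $\sigma=1$. Suppose the theorem fails. Then along a sequence of budgets, $\sup_{\mathcal N}\mathcal R_T\le T^\gamma$ for some finite $\gamma\in(0,\kappa^*(\rho))$. Choose $0<\lambda<\min(\rho,\sqrt2)$ with $\kappa^*(\lambda)>\gamma$. Fix a small $\varepsilon>0$, and consider times $T^\varepsilon\le t\le T^{1-\varepsilon}$.

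Give $\theta=(m,p)$ the prior density $\pi$ obtained by rescaling the bump $\exp(-1/(1-|x|^2))$ to the disc. The first two derivatives of $\log\pi$ have finite moments of all orders under $\pi$. Let $\mathbf Q$ and $\mathbf E$ denote the joint law and expectation when $\theta\sim\pi$ and the data follow $Q_\theta$. The two signs of the gap share the same $Q_\theta$, so Lemma 5.1 gives
$$
\mathbf E[e^{\pm\rho R_t};|M_t|\le\sqrt T]\le CT^{\gamma+\varepsilon}. \tag{5}
$$
Define the measure $d\nu_t=e^{-\lambda R_t}\mathbf 1[|M_t|\le\sqrt T]\,d\mathbf Q$, and let $B_t$ be its total mass.

Call a quantity *negligible* if it is $O(T^{-k})$ for every $k$, uniformly in $t$. Call an event *rare* if its $\mathbf Q$-probability is negligible. Suppose each moment of a random variable is bounded by a polynomial in $T$. Since $\lambda<\rho$, Hölder's inequality and (5) show that its $\nu_t$-integral over a rare event is negligible.

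The events $|M_t|>\sqrt T$ and $|M_{t+1}|>\sqrt T$ are rare, because $M$ has sub-Gaussian increments. Jensen's inequality then gives $B_t\ge c$, and (5) gives $\mathbf ER_t^{2k}\le C_k(\log T)^{2k}$ for each $k$.

For a martingale $U$ starting at zero, the predictable quadratic variation satisfies $\mathbf E\langle U\rangle^k\le C_k\mathbf EU^{2k}$ for $k\ge1$ (Hall and Heyde, 1980, Theorem 2.12). Applying this to $R_t-R_2$ shows that $\sum_{i\le t}d_i^2>\sqrt t$ is rare. By Cauchy–Schwarz and (3), outside a rare event,
$$
|N_{1,t}-pt|+|H_t|+|\nabla\log\pi|+\|\nabla^2\log\pi\|=O(t^{3/4}). \tag{6}
$$

#### Step 3: The curvature of the tilted posterior

The statistic $M_t$ depends only on the data, and $R_t=M_t-S_t$. For fixed data, the density of $\theta$ under $\nu_t$ is therefore proportional to $\pi(\theta)e^{l(\theta)}$, where
$$
l(\theta)=\sum_{i\le t}\big(-\tfrac12Z_i^2+\lambda Z_i-\log\sigma_{A_i}\big).
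$$
Put $h_i=\iota_{A_i}/\sigma_{A_i}$. Then $\partial_mZ_i=-h_i$, $\partial_pZ_i=-h_iZ_i$ and $\partial_ph_i=-h_i^2$. Consequently,
$$
\nabla l=\sum_ih_i\begin{pmatrix}Z_i-\lambda\\Z_i^2-\lambda Z_i-1\end{pmatrix},\qquad
-\nabla^2l=\sum_ih_i^2\begin{pmatrix}1&2Z_i-\lambda\\2Z_i-\lambda&3Z_i^2-2\lambda Z_i-1\end{pmatrix}.
$$
Let $s=\nabla(l+\log\pi)$. When (6) holds,
$$
s=O(t^{3/4}),\qquad-\nabla s=\frac t{pq}J^{-1}+O(t^{3/4}),\qquad J^{-1}=\begin{pmatrix}1&-\lambda\\-\lambda&2\end{pmatrix}. \tag{7}
$$
The matrix $J$ does not depend on the strategy, and $\frac{\lambda^2}2\operatorname{tr}J=\kappa^*(\lambda)$.

#### Step 4: The mass grows at rate $\kappa^*(\lambda)/t$

Let $\widehat\theta=(v_{t+1},w_{t+1})$ and $\phi=\mathbf E[e^{-\lambda\delta R}\mid\mathcal F_t,\theta]-1$. Step 2 shows that $B_{t+1}\ge B_t+\int\phi\,d\nu_t$ up to a negligible term.

The function $\phi$ is continuous in $(\theta,\widehat\theta)$, which ranges over a compact set, and is positive unless $\widehat\theta=\theta$. As $\widehat\theta\to\theta$, it is uniformly asymptotic to $\lambda^2|\widehat\theta-\theta|^2/(2pq)$. Hence, for all sufficiently small $y\in\mathbb R^2$,
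$$
\phi\ge(1-\varepsilon)\frac{\lambda^2}{2pq}\big(2(\widehat\theta-\theta)\cdot y-|y|^2\big).
$$
Near the diagonal this follows by completing the square. Away from it, $\phi$ is bounded below and the right side is $O(|y|)$.

Take $y=pq\,Js/t$, which is small outside a rare event. Integration by parts in $\theta$, together with (7), gives
$$
\int(\widehat\theta-\theta)\cdot Js\,d\nu_t=B_t\operatorname{tr}J,
$$
$$
\int pq\,|Js|^2d\nu_t=-\int\operatorname{div}(pq\,J^2s)\,d\nu_t=t(\operatorname{tr}J+o(1))B_t .
$$
Therefore $B_{t+1}\ge B_t\big(1+(1-2\varepsilon)\kappa^*(\lambda)/t\big)$ for large $T$. At $n=\lfloor T^{1-\varepsilon}\rfloor$ this gives $B_n\ge cT^{(1-2\varepsilon)^2\kappa^*(\lambda)}$.

On the other hand, $e^{-\lambda R}\le1+e^{-\rho R}$ and (5) give $B_n\le CT^{\gamma+\varepsilon}$. The two bounds are incompatible for small $\varepsilon$. ∎

### 5.3 Proofs of the Results in Section 4

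Steps 1–3 apply to FB-AIPW with any $\Gamma\ge0$, and so also to NA-AIPW. We decrease $\rho_0$ finitely many times, each time depending only on the model bounds.

Put $\xi_i^\circ=(\mathbf 1[A_i=1]-p)/\sqrt{pq}$, and define
$$
x_t=(x_{0,t},x_{1,t},x_{2,t})=\frac1{\sqrt t}\sum_{i\le t}\xi^\circ_i\Big(1,\ Z_i,\ \frac{Z_i^2-1}{\sqrt2}\Big),\qquad u_t=\min\{1,|H_t|/t\}.
$$

#### Step 1: Crude moment bounds

**Lemma 5.2.** For some $c_0\in(0,1/2)$ and all $|z|\le c_0$,
$$
\mathbb E\exp\big(c_0(tu_t^2+x_{0,t}^2)\big)\le C,\qquad \mathbb Ee^{zR_t}\le Ct^C.
$$

*Proof.* If $|H_t|\le\underline wt/2$, then $N_{a,t}\ge\underline wt/2$, and so $|\overline Y_{a,t}-m|+|s_{a,t}-\sigma_a|\le C_0|H_t|/t$. Otherwise we use boundedness. Each truncation interval contains its target, so in both cases
$$
|d_{t+1}|+|e_{t+1}|\le C_0u_t+C/\sqrt t. \tag{8}
$$

By (3), $\mathbb Ee^{c_0tu_t^2}\le C$ for small $c_0$. The quantity $N_{1,t}-pt$ equals $\sum_{i\le t}(w_i-p)$ plus the first coordinate of $H_t$, to which Azuma's inequality applies. For probability weights $\omega_i\propto i^{-1/2}$ on $\{1,\dots,t\}$,
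$$
\frac1t\Big(\sum_{i\le t}u_i\Big)^2\le4\sum_{i\le t}\omega_i\,iu_i^2 .
$$
The first bound now follows from (8) and the Jensen and Hölder inequalities, after decreasing $c_0$.

For the second bound, let $h_t$ be one coordinate of $H_t$. Define $\Xi_t=\max_{|\vartheta|\le1}(\vartheta h_t-t\vartheta^2/2)\ge0$, whose maximizer is $\vartheta_t=\mathrm{thre}(h_t/t;-1,1)$. Strong concavity gives
$$
\delta\Xi+\frac{\vartheta_t^2}2\le\vartheta_t\,\delta h+\min\Big\{\frac{(\delta h-\vartheta_t)^2}{2t},\ 2|\delta h-\vartheta_t|\Big\}.
$$
For a small absolute constant $a>0$, the conditional expectation of the exponential of $a$ times the right side is at most $\exp(a\vartheta_t^2/4+C/t)$. To see this, use Cauchy–Schwarz, the sub-exponential bound for the first term, and $e^y\le1+ye^y$ for the second. Iterating gives $\mathbb E\exp(\frac a4\sum_{i<t}\vartheta_i^2)\le Ct^C$.

Hölder's inequality over the five coordinates yields $\mathbb E\exp(\frac a{20}\sum_{i<t}u_i^2)\le Ct^C$. The sub-Gaussian property and Cauchy–Schwarz give
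$$
\mathbb Ee^{zR_t}\le C\Big(\mathbb E\exp\Big(C_0z^2\sum_{i\le t}(d_i^2+e_i^2)\Big)\Big)^{1/2}.
$$
Now apply (8). ∎

Let $\ell_t=t^{1/100}$ and $G_t=\{tu_t^2+x_{0,t}^2\le\ell_t^2\}$. Then $Q(G_t^c)\le Ce^{-c_0\ell_t^2}$. On $G_t$ we have $|H_t|\le\ell_t\sqrt t$ and $|x_t|\le C_0\ell_t$.

Take $\rho_0\le c_0/2$. Jensen's inequality gives $\mathbb Ee^{-\rho R_t}\ge c$, and Cauchy–Schwarz gives $\mathbb E[e^{-\rho R_t};G_t^c]=o(1)$.

#### Step 2: The oracle ratio is an exponential moment

**Lemma 5.3.** $\mathcal R_T(P)=(1+o(1))\,\mathbb Ee^{-\rho R_T}$.

*Proof.* Generate the experiment from $Z_1,\dots,Z_T$ and independent uniform variables that select the arms. Suppose we add the same number $z$ to every $Z_i$. By induction, the arms and the quantities $s_{a,t},X_t,\lambda_t,w_t$ do not change. Before truncation, $\widehat\mu_{a,t}$ changes by $\iota_a\sigma_az$ for $t\ge3$.

If neither mean is truncated before or after the shift, $v_t$ changes by $\sigma(p-w_t)z$. Then $d_tZ_t+e_t$ does not change. In any other round it changes by at most $C|z|$.

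Let $R^\circ$ be the value of $R_T$ in the run driven by $Z_i-S_T/T$. This run is independent of $S_T\sim\mathcal N(0,T)$. Let $E^\circ$ be the event that, in this run, $|R^\circ|\le T^{1/5}$ and the untruncated values of $\widehat\mu_{a,t+1}$ lie within $(C_\mu-|m|)/2$ of $m$ for all $T^{1/5}\le t<T$. On $E=E^\circ\cap\{|S_T|\le T^{3/4}\}$, for large $T$,
$$
|R_T-R^\circ|\le CT^{1/5-1/4}=o(1).
$$

For large $T$, the event $E$ holds whenever $|S_T|\le T^{3/4}$, $|R_T|\le T^{1/5}-1$, and $G_t$ holds for all $T^{1/5}\le t\le T$. Hence $Q(E^c)\le Ce^{-T^c}$. Since $e^{\rho S_T}\mathbf 1[\rho M_T<0]\le e^{-\rho R_T}$, Lemma 5.2 shows that $E^c$ contributes $o(1/T)$ both to the expectation in (2) and to $\mathbb Ee^{-\rho R_T}$.

Integrating over $S_T$ gives
$$
\mathbb E[e^{\rho S_T};\rho M_T<0,\ E]=\frac{1+o(1)}{|\rho|\sqrt{2\pi T}}\,\mathbb E[e^{-\rho R^\circ};E^\circ]=\frac{1+o(1)}{|\rho|\sqrt{2\pi T}}\,\mathbb E[e^{-\rho R_T};E].
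$$
The claim follows from (2). ∎

#### Step 3: A one-step expansion

For $x\in\mathbb R^3$ and $|\lambda|\le1$, put $b=(1-\lambda^2/2)^{-1}$ and $X=\mathrm{thre}(x_0-x_2/\sqrt2;-\Gamma,\Gamma)$. Define
$$
\tau=(\tau_0,\tau_1,0)=\Big(x_1-\lambda bX,\ \frac{x_2}{\sqrt2}-\frac{\lambda^2bX}2,\ 0\Big),\qquad g=(\tau_1,0,0)-\frac x2,
$$
$$
\alpha=bX(\lambda,1,0),\qquad\beta=(\kappa^*)'(\lambda)-bXx_1 .
$$
For a function $F(x,\lambda)$, with $\nabla$ acting on $x$, let
$$
\mathcal HF=g\cdot\nabla F+\tfrac12\operatorname{tr}\nabla^2F-\eta\beta F_\lambda-\eta\,\alpha\cdot\nabla F_\lambda+\tfrac12\eta^2|\alpha|^2F_{\lambda\lambda}+\tfrac12|\nabla F+\rho\tau-\eta F_\lambda\alpha|^2 .
$$

**Lemma 5.4.** Suppose the first derivatives of $F$ are $O(1+|x|)$ and its second and third derivatives are bounded. For large $t$, on $G_t$,
$$
\mathbb E\big[e^{-\rho\delta R+F(x_{t+1},\lambda'_{t+1})-F(x_t,\lambda_t)};|Z_{t+1}|\le\ell_t\bigm|\mathcal F_t\big]=1+\frac{\mathcal HF(x_t,\lambda_t)}t+O(t^{-5/4}).
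$$

*Proof.* Write $\ell=\ell_t$ and $x=x_t$. Let $\overline Z_a$ be the average of the $Z_i$ on arm $a$. On $G_t$, for large $t$, the truncations of the standard deviations, the propensity and the means are inactive. Also $\overline Z_a=O(\ell/\sqrt t)$ and $N_{1,t}/t=p+O(\ell/\sqrt t)$. Taylor expansion gives, with errors $O(\ell^2/t)$,
$$
\frac{\widehat p_t-p}{\sqrt{pq}}\simeq\sqrt{pq}\Big(\frac{s_{1,t}}{\sigma_1}-\frac{s_{2,t}}{\sigma_2}\Big)\simeq\frac{x_2}{\sqrt{2t}},\qquad\sqrt{pq}\,(\overline Z_1-\overline Z_2)\simeq\frac{x_1}{\sqrt t}.
$$
It follows that $X_t=X+O(\ell^2/\sqrt t)$ and $(e_{t+1},d_{t+1})=(\tau_0,\tau_1)/\sqrt t+O(\ell^2/t)$.

Drop the index $t+1$. The vector $\zeta=\xi\,(1,Z,(Z^2-1)/\sqrt2)$ has conditional mean zero and identity covariance. We also have
$$
\xi^\circ=\sqrt{\frac{w(1-w)}{pq}}\,(\xi+d),\qquad\widehat Z=\frac{\sigma_A}{s_{A,t}}(Z-\overline Z_A),\qquad\mathbb E[\xi\widehat Z\mid\mathcal F_t]=-\frac{x_1}{\sqrt t}+O(\ell^2/t).
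$$
Therefore
$$
\delta R=-\frac{\tau\cdot\zeta}{\sqrt t}+r_1,\qquad\delta x=\frac\zeta{\sqrt t}+\frac gt+r_2,\qquad\lambda'_{t+1}-\lambda_t=-\eta\Big(\frac{\alpha\cdot\zeta}{\sqrt t}+\frac\beta t\Big)+r_3 .
$$
Each $r_i$ has conditional mean $O(\ell^4t^{-3/2})$, and is $O(\ell^4/t)$ when $|Z|\le\ell$.

Expand $F$, and then the exponential, to second order. The terms of order $t^{-1/2}$ have mean zero, and those of order $1/t$ have mean $\mathcal HF/t$. The remaining terms, including the effect of restricting to $|Z|\le\ell$, contribute $O(\ell^{20}t^{-3/2})=O(t^{-5/4})$. ∎

We apply the lemma to $L_t=-\rho R_t+F_t(x_t,\lambda_t)$, where $|F_t|\le c_1|x|^2+C$, through the quantity $I_t=\mathbb E[e^{L_t};G_t]$. If $c_1\le1/50$ is small enough, then
$$
I_{t+1}=\mathbb E[e^{L_{t+1}};G_t,\ |Z_{t+1}|\le\ell_t]+O(t^{-2}). \tag{9}
$$
Indeed, the two events of integration differ on a set of probability at most $Ce^{-c_0\ell_t^2}$, and $|x_{t+1}|\le C_0\ell_t$ on both. By Cauchy–Schwarz and Lemma 5.2, the error is at most $Ct^C\exp((c_1C_0^2-c_0/2)\ell_t^2)$.

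#### Step 4: Proof of Theorem 4.1

Here $\Gamma=0$, so $\tau=(x_1,x_2/\sqrt2,0)$. Put $r=\rho/\sqrt2$ and $\tilde x=(x_1,x_2)^\top$. For $F=\frac12\tilde x^\top\Omega\tilde x$ with $\Omega$ symmetric,
$$
\mathcal HF=\tfrac12\operatorname{tr}\Omega+\tfrac12\tilde x^\top(\mathcal Q(\Omega)-\Omega)\tilde x,
$$
where
$$
\mathcal Q(\Omega)=(\Omega+N)^\top(\Omega+N)+\begin{pmatrix}\rho^2&0\\0&0\end{pmatrix},\qquad N=\begin{pmatrix}0&r\\0&0\end{pmatrix}.
$$
Let $k=2\kappa(\rho)$, so that $k(1-k)=3r^2$. Substitution shows that
$$
\Omega_*=\frac k{3-2k}\begin{pmatrix}2(1-k)&2r\\2r&1\end{pmatrix}
$$
satisfies $\mathcal Q(\Omega_*)=\Omega_*$ and $\operatorname{tr}\Omega_*=2\kappa(\rho)$.

Let $\Omega(u)$ solve the Riccati equation $\Omega'=\mathcal Q(\Omega)-\Omega$ with $\Omega(0)=0$. For small $\rho_0$, the map $\mathcal Q$ is $\frac12$-Lipschitz on the ball $\|\Omega\|\le2\|\Omega_*\|$. Grönwall's inequality gives $\|\Omega(u)-\Omega_*\|\le\|\Omega_*\|e^{-u/2}$. Moreover $\Omega(u)\succeq0$, because $\mathcal Q\succeq0$.

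Take $F_t(x)=\frac12\tilde x^\top\Omega(\log(T/t))\tilde x$. Then $F_T=0$, and $0\le F_t\le c_1|x|^2$ for small $\rho_0$. In particular $I_t\ge c$ for large $t$. On the event in (9),
$$
F_{t+1}(x_{t+1})-F_t(x_{t+1})=-\frac{\tilde x_t^\top\Omega'(\log(T/t))\,\tilde x_t}{2t}+O(t^{-5/4}).
$$
This cancels the quadratic part of $\mathcal HF_t/t$. Lemma 5.4 and (9) give, uniformly in $T$,
$$
\log I_{t+1}-\log I_t=\frac{\operatorname{tr}\Omega(\log(T/t))}{2t}+O(t^{-5/4}).
$$
Summing from a large fixed $n$,
$$
\log\frac{I_T}{T^{\kappa(\rho)}}=\log\frac{I_n}{n^{\kappa(\rho)}}+\sum_{t=n}^{T-1}\frac{\operatorname{tr}(\Omega(\log(T/t))-\Omega_*)}{2t}+O(n^{-1/4}).
$$
As $T\to\infty$, the first term on the right converges by bounded convergence on $G_n$. The sum converges to $\frac12\int_0^\infty\operatorname{tr}(\Omega(u)-\Omega_*)\,du$, which is finite. The upper and lower limits of the left side are thus finite and differ by $O(n^{-1/4})$. Since $n$ is arbitrary, they coincide. As $I_T=\mathbb Ee^{-\rho R_T}-o(1)$, Lemma 5.3 completes the proof. ∎

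#### Step 5: Proof of Theorem 4.2

*An identity for fixed $\lambda$.* Put $r=\lambda/\sqrt2$ and
$$
D=\begin{pmatrix}-\lambda&1&0\\0&-r&1\end{pmatrix},\quad U=\begin{pmatrix}1&-r\\-r&1\end{pmatrix},\quad\Lambda=\begin{pmatrix}\lambda^2&0\\0&r^2\end{pmatrix},\quad V=DD^\top=U+\Lambda .
$$
Let $\Sigma=U^{-1}-V^{-1}$ and $f(x,\lambda)=\frac12(Dx)^\top\Sigma Dx$. The coefficients of this quadratic form are smooth in $\lambda$ and are $O(\lambda^2)$. We claim that, wherever $X$ is not truncated,
$$
g\cdot\nabla f+\tfrac12\operatorname{tr}\nabla^2f+\tfrac12|\nabla f+\lambda\tau|^2=\kappa^*(\lambda). \tag{10}
$$

To check this, put $z=Dx$ and $y=(\tau_0,\sqrt2\tau_1)^\top$. The definitions give
$$
Uy=z,\qquad D(g+\lambda\tau)=-z/2-\Lambda y,\qquad|\lambda\tau|^2=y^\top\Lambda y.
$$
The left side of (10) therefore equals
$$
\tfrac12\operatorname{tr}(\Sigma V)+\tfrac12z^\top\big(-\Sigma-2\Sigma\Lambda U^{-1}+\Sigma V\Sigma+U^{-1}\Lambda U^{-1}\big)z .
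$$
The matrix in parentheses vanishes, since $\Lambda U^{-1}=V\Sigma$ and $U^{-1}\Lambda U^{-1}=\Sigma V\Sigma+\Sigma$. Also $\operatorname{tr}(\Sigma V)=\operatorname{tr}(U^{-1}\Lambda)=\frac32\lambda^2b=2\kappa^*(\lambda)$. This proves (10).

*The potential.* Fix $K\ge10$ and set $\Gamma=2K$. Let $\varphi$ be a fixed smooth function on $\mathbb R^3$ that equals 1 on the unit ball and vanishes outside the ball of radius 2. Let $\chi(x)=h(|x|^2)$, where $h(u)=c_1u^2/(u+K^2)$. Define
$$
F(x,\lambda)=\chi(x)+\varphi(x/K)\big(f(x,\lambda)+(\lambda-\rho)x_0x_1\big)+\frac{(\lambda-\rho)^2}{2\eta}.
$$
This function satisfies the hypotheses of Lemma 5.4, and $-C\le F\le c_1|x|^2+C$. The middle term has compact support and $\alpha$ is bounded. Hence, for $\eta\le1$, we have $\mathcal HF\le\mathcal H_0+C_K\eta$, where $C_K$ depends only on $K$ and
$$
\mathcal H_0=g\cdot\nabla F+\tfrac12\operatorname{tr}\nabla^2F-(\lambda-\rho)\beta+\tfrac12|\nabla F+\rho\tau-(\lambda-\rho)\alpha|^2 .
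$$

We now bound $\mathcal H_0$ for $|\lambda|\le2\rho_0$. Below, $C'$ denotes absolute constants. We have $0\le h'\le c_1$ and $uh''(u)\le h'(u)$. For small $\rho_0$,
$$
g\cdot x\le\Big(\frac1{2\sqrt2}-\frac12+C'\rho_0^2\Big)|x|^2\le-0.14|x|^2.
$$
Since $c_1\le1/50$, it follows for small $\rho_0$ that
$$
g\cdot\nabla\chi+\tfrac12\operatorname{tr}\nabla^2\chi+\tfrac12|\nabla\chi|^2+C'\rho_0|x||\nabla\chi|\le h'(|x|^2)\,(5-|x|^2/5). \tag{11}
$$

*Case $|x|\le K$.* Here the cutoff equals 1 and $X$ is not truncated. Direct calculation gives
$$
\nabla(x_0x_1)=\alpha+\tau,\qquad g\cdot\nabla(x_0x_1)=\beta-(\kappa^*)'(\lambda).
$$
Thus $\nabla F+\rho\tau-(\lambda-\rho)\alpha=\nabla\chi+\nabla f+\lambda\tau$. Combining (10), (11) and $h'(u)\le2c_1u/K^2$, we obtain
$$
\mathcal H_0\le\kappa^*(\lambda)+(\rho-\lambda)(\kappa^*)'(\lambda)+\frac5{K^2}\le\kappa^*(\rho)+\frac5{K^2}.
$$
The last inequality uses the convexity of $\kappa^*$.

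*Case $|x|>K$.* The gradient of $F-\chi$ has norm at most $C'\rho_0|x|$, and its Hessian has norm at most $C'\rho_0$. Also $|\tau|+|\alpha|\le C'|x|$ and $|\beta|\le C'|x|^2$. Since $h'(|x|^2)\ge3c_1/4$, inequality (11) gives
$$
\mathcal H_0\le(-c_1/10+C'\rho_0)|x|^2\le0
$$
for small $\rho_0$, independently of $K$.

*Conclusion.* Choose $K$ and then $\eta$ so that $\mathcal HF\le\kappa^*(\rho)+\varepsilon$. For $2\rho_0\le|\lambda|\le1$ we have $\operatorname{sign}(\lambda)F_\lambda\ge\rho_0/\eta-C_K$, which is positive for small $\eta$. Truncating $\lambda'_{t+1}$ to $\lambda_{t+1}$ therefore does not increase $F$. Lemma 5.4 and (9) give, for large $t$,
$$
I_{t+1}\le\Big(1+\frac{\kappa^*(\rho)+\varepsilon}t+Ct^{-5/4}\Big)I_t+Ct^{-2}.
$$
Hence $I_T\le CT^{\kappa^*(\rho)+\varepsilon}$. Since $F\ge-C$, we have $\mathbb Ee^{-\rho R_T}\le CI_T+o(1)$, and Lemma 5.3 completes the proof. ∎

#### Step 6: Proof of Proposition 4.3

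Draw each arm's rewards from its own i.i.d. sequence. Consider the event $\{N_{1,T}=n_1,N_{2,T}=n_2\}$. It is determined by the randomization and by the deviations of the first $n_a$ rewards of each arm from their average. For Gaussian rewards, it is therefore independent of those two averages, and it has the same probability under $P$ and $Q$.

With $n=N_{1,T}/T$, the error probability thus equals
$$
\mathbb E\,\Phi\Big(-\frac{|\Delta|}{\sqrt{\sigma_1^2/N_{1,T}+\sigma_2^2/N_{2,T}}}\Big)=\mathbb E\,\Phi\big(-\sqrt{T\rho^2-y}\big),\qquad y=\frac{T\rho^2(n-p)^2}{p^2(1-n)+q^2n}.
$$
Because $\Phi(-z)\asymp e^{-z^2/2}/(1+z)$ for $z\ge0$, we get $\mathcal R_T\le C\,\mathbb Ee^y$. Since $y\le C_0\rho^2x_{0,T}^2$, Lemma 5.2 bounds this expectation for small $\rho_0$. ∎

## 6 Discussion

### 6.1 The $o(\Delta^2)$ Term

Theorem 4.1 shows that the $o(\Delta^2)$ term in Theorem 4.1 of Kato (2023) is zero throughout $\mathcal P_0$. No limit $\Delta\to0$ is needed to attain the oracle's exponential rate. Our proof is independent of the argument given there. That argument obtains a threshold time from almost sure convergence and then treats it as deterministic inside an exponential moment. Lemma 5.2 supplies the uniform control that this step requires.

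### 6.2 The Size of the Price

A factor $T^{\kappa^*(\rho)}$ corresponds to discarding about $3\log T/(2-\rho^2)$ rounds. The expansions
$$
\kappa(\rho)=\tfrac34\rho^2+\tfrac98\rho^4+O(\rho^6),\qquad\kappa^*(\rho)=\tfrac34\rho^2+\tfrac38\rho^4+O(\rho^6)
$$
show that the plug-in rule is optimal among AIPW strategies at order $\rho^2$ and suboptimal at order $\rho^4$. Neither power depends on the variance ratio or on the truncation levels.

### 6.3 Limitations

The constant $\rho_0$ depends on the truncation levels, and we have not found its best value. In particular, we do not know whether $\kappa^*$ is attainable for all $|\rho|<\sqrt2$. Theorem 2.2 assumes propensities bounded away from 0 and 1 and bounded regression adjustments. It does not cover estimators that reweight the rounds, such as those of Hadad et al. (2021).

## 7 Related Work

### 7.1 Asymptotic Optimality in Fixed-Budget BAI

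The oracle rate is due to Glynn and Juneja (2004) and Kaufmann et al. (2016). The closest results to ours are the small-gap guarantees for AIPW strategies in Kato et al. (2022) and Kato (2023, 2024). Degenne (2023) and Goldberger (2026) show that oracle rates cannot be matched on all instances in other models. Li and Wan (2026) show that tracking the optimal allocation over unrestricted Gaussian variances forces a zero exponent, so some bound on the variances is needed for results like ours. These works concern the exponential rate, which does not separate the three strategies compared here.

### 7.2 Adaptive AIPW Estimation

Martingale estimators for adaptive designs were developed by van der Laan (2008) and Kato et al. (2020). Neopane et al. (2025) bound the cumulative excess variance of an adaptive AIPW estimator by a logarithmic term. Li and Simchi-Levi (2026) give second-order lower bounds for unbiased estimation in sequential experiments. Variance bounds do not control the exponential moments that determine $\kappa$ and $\kappa^*$.

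### 7.3 Techniques

The change of measure follows Bahadur and Ranga Rao (1960). Step 4 of Section 5.2 is the van Trees argument (Gill and Levit, 1995), applied to a tilted law. Riccati equations for exponential costs, and control based on tilted estimates, come from Jacobson (1973) and Whittle (1981). Feeding the imbalance back into the propensity is the idea of the doubly adaptive biased coin (Eisele, 1994; Hu and Zhang, 2004). The update of $\lambda_t$ and the last term of our potential come from online gradient descent (Zinkevich, 2003). The independence argument for Proposition 4.3 is classical (Robbins et al., 1967).

## 8 Conclusion

Requiring a martingale estimator in two-armed Gaussian BAI multiplies the misidentification probability by a power of the budget. For gaps below a fixed constant, the local minimax power is $3\rho^2/(4-2\rho^2)$, and the power for NA-AIPW is $(1-\sqrt{1-6\rho^2})/4$. Sample averages computed from the NA-AIPW data lose only a constant factor.
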